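# The Price of Deterministic Truthfulness in the $m$-Capacitated Facility Location Problem with Bayesian Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Auricchio, Zhang, and Zhang computed the limit Bayesian approximation ratio of the Extended Ranking Mechanisms for the $m$-Capacitated Facility Location Problem on the line. We ask how small this limit can be for *any* deterministic mechanism that is truthful in dominant strategies, anonymous or not.

For the Social Cost, in the worst case over the capacities and the agents' distribution, the answer is exactly $2^m-1$. The lower bound holds for mechanisms that know the distribution, and the upper bound is attained by one that does not. For every finite $p$ and a known distribution, we determine the corresponding value for the $l_p$ cost within a factor of $2$.

We also study *Menu Mechanisms*, which offer each agent a predetermined subset of the facilities. For the Social Cost and a known distribution, they match every truthful mechanism whose facility positions converge, although a non-convergent mechanism can beat them. With equal capacities they achieve ratio at most $9m$. With equal capacities and no spare capacity, no deterministic truthful mechanism guarantees less than $2^{(1-o(1))\sqrt{2\log_2 m}}$.

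## 1 Introduction

A planner who relies on private reports must make honesty worthwhile, and without payments this costs efficiency. Facility location is the standard setting for measuring that cost (Procaccia & Tennenholtz, 2013). In the $m$-Capacitated Facility Location Problem ($m$-CFLP), the planner places $m$ facilities and assigns the agents to them without exceeding their capacities (Aziz et al., 2020). An optimal solution may deny an agent its closest facility, so even the assignment invites manipulation.

Auricchio, Zhang, and Zhang (2023), henceforth AZZ, studied the $m$-CFLP when positions are drawn independently from a distribution $\mu$ and the number of agents tends to infinity. Their Extended Ranking Mechanisms (ERMs) place the facilities at prescribed quantiles of the reports. AZZ expressed the limit Bayesian approximation ratio of an ERM through Wasserstein distances, and observed that even the best ERM can be suboptimal in the limit.

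How much of this loss is due to the ERMs, and how much to truthfulness itself? A designer who knows $\mu$, faces arbitrarily many agents, and may build anywhere could hope to lose only a constant factor. We show that for deterministic mechanisms the unavoidable loss can be exponential in $m$, and we find its exact worst-case value.

### 1.1 Our Contribution and Structure of the Paper

Throughout, *truthful* means deterministic and truthful in dominant strategies, as the ERMs are. We do not require anonymity. Our lower bounds extend to lotteries over truthful mechanisms. They do not cover mechanisms that are truthful only in expectation or only in the Bayesian sense.

In Section 3, we define the Menu Mechanisms and compute their limit Social Cost.

Section 4 contains the main result. A truthful mechanism that does not know $\mu$ has limit ratio at most $2^m-1$ for the Social Cost. For suitable unequal capacities and a suitable $\mu$, every truthful mechanism has limit ratio at least $2^m-1-\eta$, where $\eta>0$ is arbitrary. For the $l_p$ cost with $p<\infty$ and known $\mu$, the worst-case value lies between $2^{m-1}$ and $2^m-1$.

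In Section 5, we fix $\mu$ and prove that, for the Social Cost, Menu Mechanisms match all truthful mechanisms whose facility positions converge. We then show that this assumption cannot be dropped.

In Section 6, we prove that the exponential loss in Social Cost requires very unequal capacities. For equal capacities, no spare capacity, and known $\mu$, the loss is unbounded in $m$ but at most $9m$. These last two bounds do not match.

### 1.2 Related Work

Worst-case bounds for the $m$-CFLP were given by Aziz et al. (2020), Walsh (2022), and Auricchio, Wang, and Zhang (2024). Their lower bounds use individual bad profiles and do not bound the Bayesian ratio.

When the facilities are fixed, Serial Dictatorship is the greedy algorithm for online metric matching. Its exponential ratio, and the cascade of doubling distances behind it, go back to Kalyanasundaram and Pruhs (1993, 2000). Caragiannis et al. (2016) analysed it as a truthful mechanism.

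The closest lower bounds are those of Charikar et al. (2026), for matching $n$ agents to $n$ fixed items using only rankings. They prove a bound of $2^n-1$ for deterministic, truthful, *Pareto optimal* mechanisms, and a bound of $2^{\Omega(\sqrt{\log n})}$ for truthful-in-expectation mechanisms. The second proof lets an agent impersonate a heavier group on its right. Our Lemma 3 is a version of this idea, and Theorem 7 is a counterpart of that bound.

Our lower bounds need no Pareto optimality, and they apply to mechanisms that see exact positions, know the distribution, and choose where to build. Our exponential bound uses unequal capacities, so it does not imply theirs. Charikar et al. also show that Probabilistic Serial, the large-market limit of Random Serial Dictatorship, has exponential ratio with equal capacities in general metrics. Our linear bound uses menus and the geometry of the line.

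Describing a truthful mechanism by the options it leaves to each agent is classical (Barberà & Peleg, 1990). Ashlagi and Shi (2016) optimise over random menus in large markets with fixed goods. Our distribution-free mechanism borrows the cross-sampling idea of Goldberg, Hartline, and Wright (2001).

## 2 Preliminaries

**The $m$-Capacitated Facility Location Problem.** Let $m\ge2$. A percentage capacity vector (p.c.v.) is a rational vector $\vec q\in(0,1)^m$ with $\sum_jq_j\ge1$. Facility $j$ has $q_jn$ seats, and $n$ ranges over the integers for which all these numbers are integers.

A mechanism $f$ consists, for each $n$, of a Borel map from reports $\vec x\in\mathbb R^n$ to positions $\vec y\in\mathbb R^m$ and an assignment that respects the capacities. Let $f_i(\vec x)$ be the position of the facility serving agent $i$. The mechanism is *truthful* if
$$|x_i-f_i(\vec x)|\le|x_i-f_i(x_i',\vec x_{-i})|\qquad\text{for all }i,\ \vec x,\ x_i'.$$
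For $1\le p<\infty$, its $l_p$ cost is $C_p=\big(\frac1n\sum_i|x_i-f_i(\vec x)|^p\big)^{1/p}$. The Social Cost is $C_1$.

**Basic Assumptions.** The positions $X_i$ are i.i.d. with law $\mu$, and $\mu_n$ is their empirical measure. As in AZZ, $\mu$ is supported on an interval and has a differentiable density that is positive in its interior. When we consider $C_p$, we assume that $\mu$ has a finite $p$-th moment.

**Basic Notions on Optimal Transport.** Let $W_p$ be the Wasserstein distance, and set
$$\Phi_p(\mu,\vec y)=\min_{0\le\lambda_j\le q_j,\ \sum_j\lambda_j=1}W_p\Big(\mu,\sum_j\lambda_j\delta_{y_j}\Big),\qquad \mathrm{opt}_p(\mu)=\min_{\vec y}\Phi_p(\mu,\vec y).$$
By integrality of the transportation problem, $\Phi_p(\mu_n,\vec y)$ is the cost of the best assignment to $\vec y$. The triangle inequality gives
$$|\Phi_p(\mu,\vec y)-\Phi_p(\mu',\vec y\,')|\le W_p(\mu,\mu')+\|\vec y-\vec y\,'\|_\infty.\tag{1}$$
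We have $\mathbb E[W_p(\mu_n,\mu)]\to0$ (Bobkov & Ledoux, 2019). The minimum $\mathrm{opt}_p(\mu)$ is attained, is positive, and is the limit of the expected optimal cost (AZZ, Section 4).

**Bayesian Mechanism Design.** The Bayesian approximation ratio $B_p^{(n)}(f)$ is $\mathbb E[C_p]$ divided by the expected optimal $l_p$ cost. The *price of truthfulness* of $\vec q$ is
$$R_p(\vec q)=\sup_\mu\ \inf_{f\text{ truthful}}\ \limsup_{n\to\infty}B_p^{(n)}(f).$$
Here $f$ may depend on $\mu$. For each $n$, a lottery over truthful mechanisms has a component whose expected cost is no larger than its own. Allowing such lotteries therefore changes nothing.

## 3 The Menu Mechanisms

Given $\vec y$, let $Y=\{y_1,\dots,y_m\}$ be the set of *sites*, and let $q(z)$ be the total capacity at $z\in Y$. A *menu* is a nonempty set $S\subseteq Y$. We write $N_S(x)$ for the point of $S$ closest to $x$, with ties broken to the left.

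A *plan* is a pair $(\vec y,\alpha)$, where $\alpha$ is a probability distribution over menus. Its *load* at $z$ and its *cost* are
$$\ell(z)=\sum_S\alpha_S\,\mu(N_S=z),\qquad c(\vec y,\alpha)=\sum_S\alpha_S\int|x-N_S(x)|\,d\mu.$$
The plan is *feasible* if $\ell(z)\le q(z)$ at every site.

**Mechanism 1 (Menu Mechanism).** Given a plan, fix a sequence of menus $S_1,S_2,\dots$ in which each $S$ has limit frequency $\alpha_S$. Place the facilities at $\vec y$ and serve the agents in the order of their indices. Agent $i$ receives the closest site of $S_i$ with a free seat. If there is none, it receives the closest site of $Y$ with a free seat.

When every menu is $Y$, this is Serial Dictatorship.

**Theorem 1.** *Every Menu Mechanism is truthful. If its plan is feasible, then $\mathbb E[C_1]\to c(\vec y,\alpha)$.*

*Proof.* Each agent receives the closest point of a set that does not depend on its report, which gives truthfulness.

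Fix $\eta\in(0,1)$ and consider the first $\lfloor(1-\eta)n\rfloor$ agents. By the law of large numbers, with probability tending to $1$, fewer than $q(z)n$ of them have $N_{S_i}(X_i)=z$, for every $z$. In that case each of them receives $N_{S_i}(X_i)$. The cost of any agent differs from $|X_i-N_{S_i}(X_i)|$ by at most the diameter of $Y$. Letting $n\to\infty$ and then $\eta\to0$ proves the claim. ∎

**Example 1.** Let $\mu=\mathcal U[0,1]$ and $\vec q=(0.8,0.4)$, so that $\mathrm{opt}_1(\mu)=0.13$. AZZ show that the best ERM has limit ratio about $1.62$. The plan with $\vec y=(0.65,0.15)$ and the full menu is feasible and costs $0.135$. Its limit ratio is $27/26$.

**Example 2.** For every p.c.v., the limit ratio of the best ERM is unbounded over $\mu$. Let $q_1$ be the largest capacity. Put mass $q_1+\eta$ at $1$, and split the rest among $2,\dots,m$ in proportion to $q_2,\dots,q_m$. After convolution with a sufficiently narrow Gaussian, $\mathrm{opt}_1(\mu)\le m\eta$.

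By Theorem 1 of AZZ, a feasible ERM either uses the same quantile twice or uses two quantile levels that are at most $q_1$. In the limit, one of the points $1,\dots,m$ therefore has no facility at distance less than $1/2$. The cost stays bounded away from zero as $\eta\to0$.

## 4 The Bayesian Analysis of Truthful Mechanisms

### 4.1 The Upper Bound

For $p=1$, the following is the classical bound for the greedy algorithm. We give a proof that covers every $p$.

**Lemma 1.** *Fix $m$ facilities with positive integer capacities and enough seats for all agents. The $l_p$ cost of Serial Dictatorship is at most $2^m-1$ times that of any feasible assignment.*

*Proof.* Number the facilities in the order in which they fill up, with those that never do coming last. An agent is in *phase* $t\in[m]$ if exactly $t-1$ facilities are full when it is served. Let $s(i)$ and $e_i$ be the facility and cost of agent $i$ under Serial Dictatorship. Let $a(i)$ and $d_i$ be those under the other assignment. View agent $i$ as an arc from $s(i)$ to $a(i)$.

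Fix a nonempty phase $t$ and consider the arcs of earlier phases. At a facility $j<t$, the out-degree equals the capacity. It is therefore at least the in-degree plus the number of phase-$t$ agents with $a(i)=j$. Hence there are arc-disjoint simple paths $P_i$, one for each agent $i$ of phase $t$, from $a(i)$ to a facility that is not full. Thus
$$e_i\le d_i+\sum_{l\in P_i}(e_l+d_l).$$

Define $b_i=d_i+\sum_{l\in P_i}(b_l+d_l)$ recursively. Then $\vec e\le\vec b=A\vec d$ for a nonnegative matrix $A$ determined by the paths. We bound its row and column sums.

The path $P_i$ has at most one arc leaving each $j<t$, and that arc belongs to a phase at most $j$. For $\vec d=(1,\dots,1)$, induction gives $b_i\le1+\sum_{j=1}^{t-1}2^j=2^t-1$. So every row sum is at most $2^m-1$.

For any $\vec d\ge0$, let $U_t$ be the sum of $b_i+d_i$ over the phases up to $t$. The paths of one phase are disjoint, so $U_t\le2U_{t-1}+2\sum_{i\text{ in phase }t}d_i$. Hence $\sum_ib_i\le(2^m-1)\sum_id_i$, and every column sum is at most $2^m-1$.

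By Hölder's inequality, these two bounds imply $\|A\vec d\|_p\le(2^m-1)\|\vec d\|_p$. ∎

If $\mu$ is unknown, the facility positions must be learned from agents who will themselves use a facility. We use two samples, each of which positions the facility serving the other. The samples must agree on one optimal solution even when there are many.

**Lemma 2.** *Let $a_k=k^{1/8}$. There are Borel maps $\hat y_k:\mathbb R^k\to[-a_k,a_k]^m$, depending only on $\vec q$, with the following property. For every $\mu$ there is a minimiser $\vec y^{\,*}$ of $\Phi_1(\mu,\cdot)$ such that $\mathbb E\|\hat y_k(X_1,\dots,X_k)-\vec y^{\,*}\|_\infty\to0$.*

*Proof.* For a nonempty closed set $M\subseteq\mathbb R^m$, define a point $\mathrm{sel}(M)\in M$ as follows. In a fixed enumeration of the closed unit lattice cubes, take the first that meets $M$. Among its $2^m$ closed half-size subcubes, in a fixed order, take the first that meets $M$. Iterate, and take the common point of these cubes.

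Let $M_k$ be the set of points of $I_k=[-a_k,a_k]^m$ at which $\Phi_1(\mu_k,\cdot)$ is within $8k^{-1/4}$ of its minimum over $I_k$. Set $\hat y_k=\mathrm{sel}(M_k)$. Let $M$ be the set of minimisers of $\Phi_1(\mu,\cdot)$, and set $\vec y^{\,*}=\mathrm{sel}(M)$.

Write $\Psi(\mu,\vec y)=\Phi_1(\mu,\vec y)-\int|x|\,d\mu$. For $\vec y\in I_k$, this quantity does not change when the mass outside $[-a_k,a_k]$ is moved to the nearer endpoint. By (1),
$$|\Psi(\mu_k,\vec y)-\Psi(\mu,\vec y)|\le4a_k\|F_{\mu_k}-F_\mu\|_\infty,$$
where $F$ denotes the c.d.f. The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr(\|F_{\mu_k}-F_\mu\|_\infty>t)\le2e^{-2kt^2}$ (Massart, 1990). So the right side is at most $4k^{-1/4}$ with probability at least $1-2e^{-2k^{1/4}}$. On this event, for large $k$,
$$\vec y^{\,*}\in M_k\subseteq\{\vec y:\Phi_1(\mu,\vec y)\le\mathrm{opt}_1(\mu)+16k^{-1/4}\}.$$

Fix $r$. The finitely many cubes rejected in the first $r$ steps of $\mathrm{sel}(M)$ are compact and miss $M$, so they miss $M_k$ for large $k$. The accepted cubes contain $\vec y^{\,*}$, so they meet $M_k$. Hence $\|\hat y_k-\vec y^{\,*}\|_\infty\le2^{1-r}$ on the event. Off the event the error is $O(k^{1/8})$, which contributes $o(1)$ in expectation. ∎

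**Mechanism 2 (Cross-Sampling Mechanism).** Let $k=\lfloor\sqrt n\rfloor$, $G=\{1,\dots,k\}$, and $G'=\{k+1,\dots,2k\}$.

1. Place facility $1$ according to $\hat y_k(\vec x_G)$, and all other facilities according to $\hat y_k(\vec x_{G'})$.
2. Assign $G$ to facility $2$ and $G'$ to facility $1$.
3. Assign the remaining agents to the remaining seats by Serial Dictatorship.

For the finitely many $n$ with $2k\ge\min_jq_jn$, place all facilities at $0$ instead.

**Theorem 2.** *For every p.c.v., Mechanism 2 is truthful and satisfies $\limsup_nB_1^{(n)}\le2^m-1$ for every $\mu$. Moreover, $R_p(\vec q)\le2^m-1$ for every $p\in[1,\infty)$.*

*Proof.* A sampled agent does not influence the position of its own facility. Every other agent receives the closest point of a set that it cannot influence. So the mechanism is truthful.

Take an optimal assignment of all agents to the chosen positions $\vec y$. Move each sampled agent to its prescribed facility. If that facility is full, swap the agent with an occupant not prescribed to be there. This takes at most $4k$ moves, each of length at most $2a_k$. Lemma 1, applied to the remaining agents and seats, gives
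$$C_1\le(2^m-1)\big(\Phi_1(\mu_n,\vec y)+8ka_k/n\big).$$
By (1) and Lemma 2, the expectation of the last factor tends to $\mathrm{opt}_1(\mu)$.

For the last statement, run Serial Dictatorship with the facilities at a minimiser of $\Phi_p(\mu,\cdot)$, and apply Lemma 1 and (1). ∎

### 4.2 The Lower Bound

In a general mechanism, a single report may move every facility. We therefore cannot assume that an agent chooses among the facilities that are actually built. Instead, we use a consequence of truthfulness that does not refer to them.

Fix $K\ge2$ and $\theta\in[3/2,2)$, and set
$$\delta=\frac{2-\theta}{3},\qquad r_0=0,\qquad r_k=\theta^{k-1}\quad(1\le k\le K).$$
Let $w_0,\dots,w_K$ be positive weights that sum to $1$, and write $\varepsilon=w_1$. Their *cascade* is the law $\mu$ of $r_\kappa+\varepsilon^2Z$, where $\Pr(\kappa=k)=w_k$ and $Z$ is an independent standard Gaussian. It satisfies the basic assumptions for every $p$.

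Write $X_i=r_{\kappa_i}+\varepsilon^2Z_i$, and call $\kappa_i$ the *class* of agent $i$. Given a truthful mechanism, set
$$u_i=|r_{\kappa_i}-f_i(\vec X)|,\qquad \hat C=\Big(\frac1n\sum_iu_i^p\Big)^{1/p}.$$
As fractions of all $n$ agents, let

- $\hat w_k$ count the agents of class $k$;
- $L_k$, for $k\ge1$, count those of class $k$ with $u_i\ge(1-\delta)r_k$;
- $D_{k+1}$, for $1\le k<K$, count those of class $k+1$ with $u_i>\delta r_k$.

We always take $n\ge\varepsilon^{-4}$. In the analysis of cascades, asymptotic notation refers to $\varepsilon\to0$, uniformly in $n$ and in the mechanism. In particular,
$$\mathbb E|\hat w_k-w_k|\le\varepsilon^2,\qquad\mathbb E[\hat C]=\mathbb E[C_p]+O(\varepsilon^2).\tag{2}$$

**Lemma 3.** *For every truthful mechanism and $1\le k<K$,*
$$\mathbb E[L_k]\le\frac{w_k}{w_{k+1}}\,\mathbb E[D_{k+1}]+O(\varepsilon^2).$$

*Proof.* Fix $i$ and the other reports. Let $a$ and $a'$ be the outcomes of agent $i$ when it reports $r_k+\varepsilon^2Z$ and $r_{k+1}+\varepsilon^2Z'$, for independent standard Gaussians $Z,Z'$. Suppose that $\varepsilon^2|Z|<\delta/2$ and $|r_{k+1}-a'|\le\delta r_k$. Truthfulness gives
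$$|r_k-a|\le|r_k-a'|+2\varepsilon^2|Z|<(\theta-1+2\delta)r_k=(1-\delta)r_k.$$
Since $\Pr(\varepsilon^2|Z|\ge\delta/2)=O(\varepsilon^2)$, it follows that
$$\Pr\big(u_i\ge(1-\delta)r_k\mid\kappa_i=k\big)\le\Pr\big(u_i>\delta r_k\mid\kappa_i=k+1\big)+O(\varepsilon^2).$$
Multiply by $w_k$ and average over $i$. ∎

**Theorem 3.** *Let $m\ge2$, $p\in[1,\infty)$, and $\rho<\big(\frac{2^{mp}-1}{2^p-1}\big)^{1/p}$. There are a p.c.v. with $\sum_jq_j=1$ and a distribution $\mu$ such that every truthful mechanism satisfies $\liminf_nB_p^{(n)}\ge\rho$.*

*Proof.* Take $K=m$, an integer $P>p$, and an integer $M\to\infty$. Set
$$\varepsilon=M^{-P^{m+1}},\qquad w_k=\varepsilon M^{P^k}\quad(2\le k\le m),$$
and let $w_0$ be the remaining mass. Then $w_0\to1$, and for $1\le k<m$,
$$w_k=o(w_{k+1}),\qquad (w_k/\varepsilon)^p=o(w_{k+1}/\varepsilon).\tag{3}$$

Label the facilities $0,2,3,\dots,m$. Their capacities are $q_0=w_0+\varepsilon$ and $q_k=w_k$ for $k\ge2$. Placing facility $k$ at $r_k$ and sending class $1$ to facility $0$ shows that
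$$\mathrm{opt}_p(\mu)\le\varepsilon^{1/p}+O(\varepsilon^2).\tag{4}$$
We may therefore assume that $\mathbb E[C_p]\le2^m\varepsilon^{1/p}$. The proof has three steps.

**Long trips are rare below class $m$.** At most a fraction $(\hat C/\delta)^p$ of the agents have $u_i>\delta$. Since also $D_{k+1}\le\hat w_{k+1}$,
$$D_{k+1}\le\min\{(\hat C/\delta)^p,w_{k+1}\}+|\hat w_{k+1}-w_{k+1}|\le w_{k+1}^{1-1/p}\,\hat C/\delta+|\hat w_{k+1}-w_{k+1}|.$$
By Lemma 3, (2), and (3), for $1\le k<m$,
$$\mathbb E[L_k]=O\big(w_k(\varepsilon/w_{k+1})^{1/p}+\varepsilon^2\big)=o(\varepsilon).$$
By Markov's inequality, the following all hold with probability $1-o(1)$:

- $\hat w_k=w_k+o(\varepsilon)$ for every $k$;
- $L_k=o(\varepsilon)$ for $1\le k<m$;
- the fraction of agents with $u_i>\delta$ is $o(w_2)$.

We work on this event.

**The facilities are pinned down.** For each $k\ne1$, a fraction $(1-o(1))w_k$ of the agents is served within distance $\delta$ of $r_k$. These $m$ neighbourhoods are disjoint, so each contains exactly one facility, of capacity at least $(1-o(1))w_k$. Each of $q_2,\dots,q_m,q_0$ is negligible compared with the next. Proceeding from the largest down, the facility near $r_k$ must be facility $k$.

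**The surplus travels through the whole cascade.** Fix $k\in[m]$. The mass of classes $1,\dots,k$ exceeds the capacity of facilities $2,\dots,k$ by $\varepsilon-o(\varepsilon)$. At least this much of it is served by facility $0$ or by a facility $l>k$.

An agent of class $j\ge1$ served by facility $0$ is counted in $L_j$. So is one served by a facility $l\ge j+2$, because $r_{j+2}-r_j\ge r_j$.

For $k<m$, it follows that mass at least $\varepsilon-o(\varepsilon)$ of class $k$ is served by facility $k+1$. For $k=m$, mass at least $\varepsilon-o(\varepsilon)$ of class $m$ is served by facility $0$. Therefore
$$\mathbb E[\hat C]\ge(1-o(1))\,\varepsilon^{1/p}\Big(\sum_{k=1}^{m-1}(r_{k+1}-r_k-\delta)^p+(r_m-\delta)^p\Big)^{1/p}.$$
As $\theta\to2$, the expression in the large parentheses tends to $\sum_{k=0}^{m-1}2^{kp}$. Choose $\theta$ close enough to $2$ and then $M$ large enough. The claim follows from (2) and (4). ∎

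**Corollary 1.** *For every $m\ge2$, with suprema taken over all p.c.v.s with $m$ entries,*
$$\sup_{\vec q}R_1(\vec q)=2^m-1,\qquad\text{and}\qquad 2^{m-1}<\sup_{\vec q}R_p(\vec q)\le2^m-1\quad\text{for }1<p<\infty.$$

The bound (4) uses facilities at fixed positions, so the proof also applies to the facility assignment model of Caragiannis et al. (2016). There, with $m$ facilities of arbitrary capacities, Serial Dictatorship has the best worst-case Social Cost ratio of all deterministic truthful mechanisms and all lotteries over them.

## 5 The Optimal Mechanism for a Given Distribution

Call a mechanism *convergent* for $\mu$ if its vector of facility positions converges in probability to a fixed vector. Every feasible ERM with quantile levels in $(0,1)$ is convergent.

**Theorem 4.** *For every truthful mechanism that is convergent for $\mu$, there is a feasible plan of cost at most $\liminf_n\mathbb E[C_1]$.*

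*Proof.* Let $\vec y$ be the limit of the positions and $Y$ its set of sites. Choose $\delta_n\to0$ so that, with probability tending to $1$, every facility is within $\delta_n$ of its limit. Call this event $E_n$. Set
$$S_i=\{z\in Y:|z-f_i(z,\vec X_{-i})|\le\delta_n\},$$
replacing $S_i$ by $Y$ if it is empty. This menu is independent of $X_i$.

On $E_n$, let $z_i$ be the limit position of the facility serving $i$. Truthfulness for an agent at $z_i$ gives $z_i\in S_i$. Truthfulness for an agent at $X_i$ gives $|X_i-f_i(\vec X)|\le|X_i-z|+\delta_n$ for every $z\in S_i$. Thus
$$|X_i-N_{S_i}(X_i)|\le|X_i-z_i|\le|X_i-f_i(\vec X)|+\delta_n\le|X_i-N_{S_i}(X_i)|+2\delta_n.$$
So $z_i=N_{S_i}(X_i)$ unless the distances from $X_i$ to two distinct sites differ by at most $2\delta_n$. This exception has probability $o(1)$, since $\mu$ has no atoms.

Let $\alpha^{(n)}$ be the average of the laws of the $S_i$. By independence, the plan $(\vec y,\alpha^{(n)})$ has loads at most $q(z)+o(1)$ and cost at most $\mathbb E[C_1]+o(1)$. The complement of $E_n$ contributes $o(1)$ to the cost because $\mu$ has a finite first moment. Take a limit point of $\alpha^{(n)}$ along a subsequence that realises the $\liminf$. ∎

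By Theorems 1 and 4, the infimum of the limit Social Cost ratios of convergent truthful mechanisms is
$$\frac{\inf\{c(\vec y,\alpha):(\vec y,\alpha)\text{ feasible}\}}{\mathrm{opt}_1(\mu)}.$$
For fixed $\vec y$, the numerator is a linear program. A mechanism can nevertheless do better by never letting its facilities settle.

**Theorem 5.** *For $m=4$, there are a p.c.v., a distribution, and a truthful mechanism such that $\limsup_n\mathbb E[C_1]$ is strictly below the infimum of the costs of all feasible plans.*

*Proof.* Let $\mu^0=\frac12\mathcal U[0,1]+\frac12\delta_9$. For a small rational $\gamma>0$, let $\mu^\gamma$ be its convolution with $\mathcal N(0,\gamma^2)$, and let $\vec q=(\frac18,\frac18,\frac14,1-\gamma)$.

**The mechanism.** Call the first $(1-\gamma)n$ agents *early*. If an even number of them report more than $\frac12$, build at $(\frac18,\frac38,\frac34,9)$. Otherwise, build at $(\frac58,\frac78,\frac14,9)$.

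An early agent is *active* if each of the intervals $(-\infty,\frac14]$, $(\frac14,\frac12]$, $(\frac12,\frac34]$, $(\frac34,5]$ contains fewer than $n/8$ reports of its predecessors. An active agent receives the closest facility on its own side of $\frac12$, with all ties broken to the left. The other early agents receive facility $4$. The last $\gamma n$ agents fill the remaining seats by Serial Dictatorship. Each of the four intervals contains at most $n/8$ active agents, so no capacity is exceeded.

An active agent that crosses $\frac12$ flips the parity. Given the other reports, its possible outcomes are therefore either $\{\frac18,\frac38,\frac58,\frac78,9\}$ or $\{\frac14,\frac34,9\}$. In both cases a truthful report obtains the closest one. No other agent can gain, so the mechanism is truthful.

As $\gamma\to0$, the mass of each of the four intervals tends to $\frac18$, so the limit fraction of active agents tends to $1$. In either configuration, the rule for active agents costs $\frac3{64}$ under $\mu^0$. Hence $\limsup_n\mathbb E[C_1]\le\frac3{64}+o(1)$ as $\gamma\to0$.

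**Feasible plans cost more.** Consider any transport of $\mu^0$ to facilities of capacities $(\frac18,\frac18,\frac14,1)$ with cost at most $\frac3{64}$. Each side of the point $5$ needs capacity at least $\frac12$, or else mass $\frac18$ travels a distance of at least $4$. Leaving facility $4$ alone on the left costs at least $\frac18$. So facilities $1,2,3$ are on the left and facility $4$ is on the right.

Serving mass $\lambda$ of $[0,1]$ from one point costs at least $\lambda^2/2$, with equality only for an interval centred at that point. If mass $\eta$ of $[0,1]$ goes to facility $4$, the total cost is thus at least $\frac3{64}-\frac\eta4+4\eta$. Hence $\eta=0$ and facility $4$ is at $9$. Facilities $1,2,3$ serve, from their centres, intervals of lengths $\frac14,\frac14,\frac12$ that partition $[0,1]$ in some order.

Now suppose that, along some sequence $\gamma\to0$, there are feasible plans of cost at most $\frac3{64}+o(1)$. Pass to a subsequence along which the menu probabilities, the positions in $[-\infty,\infty]$, and the induced transports converge. A facility escaping to infinity has vanishing load. The limit transport is as just described, so the limit sites are finite and distinct, and this transport is induced by the limit plan.

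Every menu used by the limit plan must then contain all four sites. But the midpoint between the centres of two adjacent intervals of different lengths is not their common endpoint. This contradiction proves the theorem for small $\gamma$. ∎

## 6 Facilities with Comparable Capacities

The capacities in Theorem 3 are very unequal. For the Social Cost, this is necessary.

**Theorem 6.** *For every p.c.v. and every $\mu$, some Menu Mechanism has limit Social Cost ratio at most $9\sum_jq_j/\min_jq_j$. In particular, $R_1(\vec q)\le9m$ when all capacities are equal.*

*Proof.* Let $Q=\sum_jq_j$, $q_*=\min_jq_j$, and $W=\mathrm{opt}_1(\mu)$. Rescale the line so that $W=q_*/5$.

Take an optimal solution and fill the unused capacity of each facility with fictitious mass located at that facility. From now on, $\mu$ denotes the enlarged measure, of mass $Q$. Removing the fictitious mass can only reduce the loads and the cost of a plan. The proof has three steps.

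**Rounding the sites.** Let $\hat x$ be the point closest to $x$ in a uniformly shifted unit grid. Then $\mathbb E|\hat x-\hat y|=|x-y|$ for all $x,y$. Fix a shift for which the rounded optimal transport costs at most $W$ and no atom lies halfway between two consecutive grid points. We may assume that the grid is $\mathbb Z$.

Build the facilities at their rounded positions, and let $Y$ be the set of sites. Midpoints of sites lie in $\frac12\mathbb Z$. Hence, for $\mu$-almost every $x$ and every menu $S$, the point $N_S(x)$ is also a closest point of $S$ to $\hat x$.

The full menu costs at most $W+Q/2$. Let $w(z)=\mu(N_Y=z)$ be its loads. For a gap $e$ between consecutive sites, let $|e|$ be its length and set $\phi_e=\big|\sum_{z\text{ left of }e}(w(z)-q(z))\big|$. Then
$$\int|\hat x-N_Y(x)|\,d\mu\le W,\qquad w(z)\ge4W,\qquad\sum_e\phi_e|e|\le2W.\tag{5}$$
The first bound holds because $N_Y(x)$ is a closest site to $\hat x$. For the second, the rounded transport moves mass at most $W$, so $w(z)\ge q_*-W$. The last sum is the cost of optimally transporting $w$ to $q$, and the triangle inequality bounds it by $2W$.

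**Correcting one gap.** We must move load $\phi=\phi_e$ across $e$. By symmetry and translation, assume that $e=(0,r_1)$ and that the surplus is on the right. Let $r_1<\dots<r_K$ be the positive sites, and set $w_k=w(r_k)$.

Under the menu $S_k=Y\setminus\{r_1,\dots,r_k\}$, the agents of the removed sites go to $0$ or, if $k<K$, to $r_{k+1}$. Let $O_k$ be the mass of those that go to $r_{k+1}$. Define
$$\tau_1=\frac\phi{w_1},\qquad\tau_{k+1}=\tau_k\,\frac{O_k}{O_k+w_{k+1}}\quad(k<K),\qquad\tau_{K+1}=0.$$
For each $k$, move probability $\tau_k-\tau_{k+1}$ from the full menu to $S_k$. Site $r_k$ then loses load $\tau_kw_k$, while site $r_{k+1}$ gains $(\tau_k-\tau_{k+1})O_k=\tau_{k+1}w_{k+1}$. The net effect is to move load $\phi$ from $r_1$ to $0$.

This uses total probability $\tau_1\le\phi/(4W)$ and increases the cost by at most $\sum_k\tau_kw_kr_k$. We prove below that
$$\tau_kr_k\le e^{1/8}\,\frac{\phi r_1}{2W}.\tag{6}$$

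Apply the correction to every gap. By (5), the total probability moved is at most $\frac12$, so we obtain a plan. Loads are linear in the probabilities, so the loads of this plan equal the capacities. By (5) and (6), its cost is at most
$$W+\frac Q2+e^{1/8}Q\le\Big(1+8.2\,\frac Q{q_*}\Big)W\le9\,\frac Q{q_*}\,W,$$
where we used $Q/q_*\ge2$. Theorem 1 then gives the result.

**Proof of (6).** For $i\ge0$, let *block* $i$ be the interval $[2^ir_1,2^{i+1}r_1)$, and let $T_i$ be the total load of its sites. For $r_k$ in block $i$, let $V_k$ be the total load of the sites of that block up to and including $r_k$. Set
$$H_k=2^i\tau_k\sqrt{V_k}.$$

In block $0$ we have $O_k\le V_k$, so the recursion telescopes to $\tau_k\le\phi/V_k$. Hence $H_k\le\phi/\sqrt{4W}$ there.

Now let $r_k$ lie in block $i\ge1$. Let $r_h$ be the last site before this block, and let $j$ be its block. An agent diverted to a site of block $i$ has $\hat x\ge2^{i-1}r_1$. Its original site is in block $i-1$ or earlier in block $i$, or else the agent is counted in
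$$s_i=\mu\{x:N_Y(x)<2^{i-1}r_1\le\hat x\}.$$
With $A_i=T_{i-1}+s_i$, the recursion telescopes to $\tau_k\le\tau_hA_i/(A_i+V_k)$. Since $V_h=T_j$,
$$H_k\le H_h\cdot2^{i-j}\frac{A_i\sqrt{V_k}}{(A_i+V_k)\sqrt{T_j}}.\tag{7}$$

Suppose first that $j=i-1$. Since $A_i+V_k\ge2\sqrt{A_iV_k}$, the factor in (7) is at most
$$\sqrt{1+s_i/T_{i-1}}\le e^{s_i/(8W)}.$$
Block $i-1$ contains a site, so every agent counted in $s_i$ has $\hat x$ in that block. These sets of agents are therefore disjoint for different such $i$. All of them satisfy $|\hat x-N_Y(x)|\ge1$, so these $s_i$ sum to at most $W$ by (5).

Suppose instead that $j\le i-2$. Then $A_i=s_i$, and every agent counted in $s_i$ satisfies
$$\hat x-N_Y(x)\ge(2^{i-1}-2^{j+1})r_1+1\ge2^{i-j-2}.$$
By (5), $s_i\le4W\,2^{j-i}$. The factor in (7) is thus at most $4W/\sqrt{V_kT_j}\le1$.

Multiplying the factors gives $H_k\le e^{1/8}\phi/\sqrt{4W}$ for every $k$. Since $V_k\ge4W$ and $r_k<2^{i+1}r_1$, inequality (6) follows. ∎

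Equal capacities do not make the price bounded.

**Theorem 7.** *Let $\vec q=(\frac1m,\dots,\frac1m)$. If $K\ge2$ is an integer and $m\ge K^K2^{K^2/2}$, then $R_1(\vec q)\ge2^K/17$. Consequently, $R_1(\vec q)\ge2^{(1-o(1))\sqrt{2\log_2m}}$ as $m\to\infty$.*

*Proof.* We use the cascade of Section 4.2 with $p=1$ and $\theta=2-1/K$. Then $\delta=1/(3K)$ and $r_k\ge2^{k-2}$ for $1\le k\le K$. Set
$$m_2=1,\qquad m_{k+1}=K2^{K-k}m_k\quad(2\le k<K),\qquad m_0=m-\sum_{k=2}^Km_k.$$
The assumption on $m$ gives $m_0\ge1$. Let $w_k=m_k/m$ for $k\ge2$, let $w_1=\varepsilon$, and let $w_0=m_0/m-\varepsilon$, where $\varepsilon\to0$ with $m$ fixed. Inequality (4) holds again, so we may assume that $\mathbb E[C_1]\le2^K\varepsilon$.

With probability $1-o(1)$, we have $\hat w_k=w_k+o(\varepsilon)$ for all $k$, and only a fraction $o(1)$ of the agents has $u_i>\delta$. For each $k\ne1$, at least $m_k$ facilities then lie within $\delta$ of $r_k$. These numbers sum to $m$, so there are exactly $m_k$. Hence mass at least $\varepsilon-o(\varepsilon)$ of classes $1,\dots,K$ is served near $0$, and
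$$\sum_{k=1}^K\mathbb E[L_k]\ge(1-o(1))\,\varepsilon.$$

For small $\varepsilon$ and $1\le k<K$, we have $w_k/w_{k+1}\le12\cdot2^{-K}\delta r_k$. We also have $\sum_{k=1}^{K-1}\delta r_kD_{k+1}\le\hat C$. Lemma 3 therefore gives
$$\sum_{k=1}^{K-1}\mathbb E[L_k]\le12\cdot2^{-K}\,\mathbb E[\hat C]+o(\varepsilon).$$
Finally, $L_K\le\hat C/((1-\delta)r_K)\le5\cdot2^{-K}\hat C$. Thus $\mathbb E[\hat C]\ge(1-o(1))2^K\varepsilon/17$, and the first claim follows from (2) and (4). The largest allowed $K$ is $(1-o(1))\sqrt{2\log_2m}$, which gives the second. ∎

## 7 Conclusion and Future Works

For deterministic truthful mechanisms, the best limit Bayesian approximation ratio for the Social Cost of the $m$-CFLP is exactly $2^m-1$ in the worst case over capacities and distributions. Knowing the distribution does not improve this value. With equal capacities and a known distribution, menus reduce the ratio to at most $9m$.

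Three questions remain open. The first is the growth of the price for equal capacities, between the bounds of Theorems 6 and 7. The second is the exact price for $p>1$, including the Maximum Cost, which we have not treated. The third is how large the advantage of non-convergent mechanisms, shown in Theorem 5, can be.

## References

Ashlagi, I., & Shi, P. (2016). Optimal allocation without money: An engineering approach. *Management Science*, 62(4).

Auricchio, G., Wang, Z., & Zhang, J. (2024). Facility location problems with capacity constraints: Two facilities and beyond. arXiv:2404.13566.

Auricchio, G., Zhang, J., & Zhang, M. (2023). From optimal transport to efficient mechanisms for the $m$-capacitated facilities location problem with Bayesian agents. arXiv:2312.16034.

Aziz, H., Chan, H., Lee, B. E., Li, B., & Walsh, T. (2020). Facility location problem with capacity constraints: Algorithmic and mechanism design perspectives. *AAAI*.

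Barberà, S., & Peleg, B. (1990). Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 7.

Bobkov, S., & Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS*, 261.

Caragiannis, I., Filos-Ratsikas, A., Frederiksen, S. K. S., Hansen, K. A., & Tan, Z. (2016). Truthful facility assignment with resource augmentation: An exact analysis of serial dictatorship. arXiv:1602.08023.

Charikar, M., Haqi, A., Hastings, J., Huang, Y., & Ramakrishnan, P. (2026). Sublinear metric distortion for matching. arXiv:2611.05777.

Goldberg, A. V., Hartline, J. D., & Wright, A. (2001). Competitive auctions and digital goods. *SODA*.

Kalyanasundaram, B., & Pruhs, K. (1993). Online weighted matching. *Journal of Algorithms*, 14(3).

Kalyanasundaram, B., & Pruhs, K. (2000). The online transportation problem. *SIAM Journal on Discrete Mathematics*, 13(3).

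Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3).

Procaccia, A. D., & Tennenholtz, M. (2013). Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 1(4).

Walsh, T. (2022). Strategy proof mechanisms for facility location with capacity limits. *IJCAI*.
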